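# The Computational Price of Sufficiency: Co-Sufficient Sampling Costs About One Record per Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficient statistic allows a whole sample to be regenerated, at least in principle. We study how much of the sample can be regenerated in polynomial time. Consider a $d$-dimensional exponential family with a statistic of norm $O(\sqrt d)$, a well-conditioned covariance on a known ball around the true parameter, and a simulator. We compress $n$ records into one randomized vector in $\mathbb R^d$, and regenerate $n-O(d\log^4(n/\delta))$ records from it. Their joint law is within total variation distance $\delta$ of an i.i.d. sample from the true distribution. The method uses $O(n\log(n/\delta))$ simulator calls, is differentially private, and calibrates any goodness-of-fit statistic of the retained records.

Under the short integer solution assumption from lattice cryptography, this loss is optimal in the worst case, up to arbitrarily small powers of $n$. The lower bound covers every efficient summary of at most $n$ bits, in log-linear models whose likelihood and simulator are easy to compute. If all $n$ records must be regenerated, the optimal polynomial-time error is $\min\{1,d^{3/2}/n\}$ in the same sense. Without computational limits the error is zero.

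**Keywords:** Sufficiency, Synthetic Data, Indirect Inference, Differential Privacy, statistical-computational gap

## 1 Introduction

Let $\underline X=(X_1,\dots,X_n)$ be an i.i.d. sample from $P_\theta$, with sufficient statistic $S(\underline X)$. The classical argument for keeping only $S$ is that one can draw a new dataset from the conditional law given $S$, and it will have the same distribution as the original [Halmos and Savage, 1949]. This draw is called *co-sufficient sampling* (CSS). The argument does not say how to compute it.

Awan and Cai [2020] asked for a fast substitute that needs only a simulator and a summary statistic. Their one-step method preserves an efficient estimator up to $o_p(n^{-1/2})$ in fixed dimension, and its distribution was left open. We study the underlying question for exponential families: how much of a dataset can any efficient method recover from a short summary?

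**Goodness-of-fit Tests:** Co-sufficient samples are exchangeable with the data, so they calibrate any test statistic. Exact samplers rely on special structure or on Markov bases [Diaconis and Sturmfels, 1998]. Barber and Janson [2022] and Zhu and Barber [2023] condition on a perturbed estimator instead. Their methods cover curved models, which we do not treat. However, the conditional law then depends on $\theta$, so an estimate must be plugged in. Their Markov chain implementations also have no general mixing guarantee.

**Synthetic Data:** A synthetic dataset can replace a real one in every analysis when their laws are close in total variation. Private sampling under this criterion has been studied for finite and Gaussian families [Cheu and Nayak, 2024, Zare Moayedi et al., 2026]. Axelrod et al. [2022] use the same criterion to enlarge a sample. One of their methods calls a co-sufficient sampler, and they note that this step may be intractable.

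**Computational Barriers:** Montanari [2015] and Bresler et al. [2014] showed that estimation from sufficient statistics can be hard, in graphical models with intractable normalizing constants. Risteski and Vuong [2026] give cryptographic barriers to learning to sample from Ising models. Ullman and Vadhan [2011] give such barriers for private synthetic data on worst-case databases. Our hard models have a polynomial-size sample space and well-specified data, and no privacy is required.

**Our Contributions:** We work with exponential families that satisfy Assumption 3.1. In this summary the statistic has norm $O(\sqrt d)$ and the conditioning constant is fixed.

1. From a $d$-dimensional private summary, all but $O(d\log^4(n/\delta))$ records can be regenerated with error $\delta$ (Theorem 4.1). Thus $(1-o(1))n$ records can be regenerated with any inverse polynomial error, for $d$ up to $n/\log^5 n$. The copies are also nearly exchangeable with the retained records.
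2. All $n$ records can be regenerated with error $d^{3/2}/n$, up to logarithms (Corollary 4.2).
3. Under a standard lattice assumption, both results are optimal in the worst case up to factors $n^\eta$, for every $\eta>0$ (Theorem 4.3). The hard families have conditioning constant at least $n^{-\eta}$. When $d=n^a$ with $a>2/3$, the best efficient error falls from $1-o(1)$ to any inverse polynomial as the number of discarded records passes roughly $d$.

The main idea is to perturb $S$ by Gaussian noise *whose mean is proportional to the unknown parameter*. The noise makes the conditional law easy to sample, and its mean removes $\theta$ from that law exactly. We show that this noise can be made from about $d$ records, without knowing $\theta$.

**Organization:** Section 2 sets notation and Section 3 gives the algorithms. Section 4 states the main results, Section 5 gives examples, and Section 6 discusses limitations. Proofs are in Section 7.

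## 2 Background and notation

Let $\mu$ be a probability measure on $\mathcal X$ and let $T:\mathcal X\to\mathbb R^d$. Define
$$P_\theta(dx)=e^{\theta\cdot T(x)-\Lambda(\theta)}\mu(dx),\qquad S(\underline x)=\sum_iT(x_i).$$
We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the semidefinite order. The divergences TV, KL and $\chi^2$ are the usual ones. Unindexed constants $c,C$ are absolute.

To treat dense and sparse statistics together, split the coordinates into $K\ge1$ blocks of size $p=d/K$. Set
$$\|\theta\|_*=\sqrt K\max_{b\le K}|\theta_b|,\qquad \Theta_r=\{\theta:\|\theta\|_*\le r\}.$$
Then $|\theta|\le\|\theta\|_*\le\sqrt K|\theta|$. For $K=1$, the set $\Theta_r$ is a Euclidean ball. Let $\Pi_r$ be the Euclidean projection onto $\Theta_r$.

A *regeneration scheme* is a pair of randomized algorithms that know the model and may share random coins. The *encoder* maps $\underline X$ to a summary, and the *decoder* maps the summary to $\underline Y\in\mathcal X^m$. The *error* of the scheme is
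$$\sup_{\theta\in\Theta_1}\mathrm{TV}\big(\mathrm{Law}_\theta(\underline Y),P_\theta^m\big).$$

A release $W$ is *$(\epsilon,\delta)$-differentially private* if $\mathbb P_{\underline x}(W\in E)\le e^\epsilon\,\mathbb P_{\underline x'}(W\in E)+\delta$ for all events $E$ and all datasets that differ in one record.

## 3 Methodology

**Assumption 3.1.**

- (R0) We can evaluate $T$ and draw from $P_\theta$ for every $\theta\in\mathbb R^d$.
- (R1) The true parameter lies in $\Theta_1$. For some $L\ge d$, we have $|T(x)|^2\le L$ for all $x$.
- (R2) For some $\kappa\in(0,1]$ and all $\theta\in\Theta_4$, we have $\mathrm{Cov}_\theta(T)\succeq\kappa I$ and $\mathbb E_\theta TT^\top\preceq I$.
- (R3) For all $\theta\in\Theta_4$ and all unit vectors $e$ supported on one block, $\mathbb E_\theta|e\cdot T|\le K^{-1/2}$.

When $K=1$, condition (R3) follows from (R2). The center and radius of the parameter set are normalizations, which can be changed by tilting $\mu$ and rescaling $T$. We assume nothing about smoothness of the simulator or lattice structure of $T$.

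For $\gamma>0$ and $w\in\mathbb R^d$, define a law on $\mathcal X^m$ by
$$\nu_w(d\underline y)\propto\exp\Big(w\cdot S(\underline y)-\frac\gamma2|S(\underline y)|^2\Big)\mu^m(d\underline y).\tag{1}$$
For $m=1$, call this law $Q_w$. To sample $Q_w$, draw $Z\sim P_w$ and accept it with probability $e^{-\gamma|T(Z)|^2/2}$. When $\gamma L\le1$, this takes at most two simulator calls on average.

**Lemma 3.2.** *Let $\vartheta\sim N(\theta,\gamma I)$ be independent of $\underline X\sim P_\theta^m$, and set $W=\vartheta+\gamma S(\underline X)$. For every $\theta$, the conditional law of $\underline X$ given $W$ is $\nu_W$. If $\underline Y$ is a new draw from $\nu_W$, then $(W-\gamma S(\underline Y),\underline Y)$ has the same law as $(\vartheta,\underline X)$.*

We use the lemma twice. For large $m$, it gives exact co-sufficient samples once $\vartheta$ is available. For $m=1$, it gives a Markov chain that consumes one record per step and has $N(\theta,\gamma I)$ as an exact stationary law. Running that chain produces $\vartheta$.

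Fix $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, and let $\ell=\log(n/\delta)$. With absolute constants $c_0,c_1,C_1$, set
$$\gamma_0=\frac{c_0\epsilon^2\kappa^4}{L\ell^3},\qquad h=\Big\lceil\frac{c_1\kappa}{\gamma_0}\Big\rceil,\qquad R=\Big\lceil\frac{C_1\ell}{\kappa^2}\Big\rceil,\qquad s^2=\frac{\gamma_0}R.$$
Let $k=Rh$ and $m=n-k$.

**Algorithm 1: Encoder**

1. Set $\vartheta=0$ and $\gamma=\gamma_0$.
2. Repeat the following round $R$ times.
   - Set $\vartheta\leftarrow\Pi_2\vartheta$.
   - For each of the next $h$ records $X$, set $w=\vartheta+\gamma T(X)$, draw $Z\sim Q_{\Pi_4w}$, and set $\vartheta\leftarrow w-\gamma T(Z)$.
   - Add $N(0,s^2I)$ noise to $\vartheta$, and set $\gamma\leftarrow\gamma+s^2$.
3. Now $\gamma=2\gamma_0$. Output $W=\vartheta+\gamma S(X_{k+1},\dots,X_n)$, with each coordinate clipped to $[-n^3,n^3]$ and rounded to a multiple of $\delta/n^4$.

**Algorithm 2: Decoder**

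1. Set $\gamma=2\gamma_0$, and draw $Y_1,\dots,Y_m$ i.i.d. from $P_W$.
2. Repeat $\lceil12m\ell\rceil$ times: choose $i$ uniformly, and redraw $Y_i$ from $Q_w$ with $w=W-\gamma\sum_{j\ne i}T(Y_j)$.
3. Output $\underline Y$.

**Remark 3.3 (Related Methods).** The encoder moves $\vartheta$ by $\gamma\{T(X)-T(Z)\}$. This is a one-record version of the correction of Awan and Cai [2020], and resembles stochastic approximation of the maximum likelihood estimator [Younes, 1988]. An auxiliary variable that exchanges a conserved statistic with a system is the "demon" of Creutz [1983]. Liu et al. [2022] use a different discrete walk with an exactly Gaussian stationary law. The decoder is the Gibbs sampler for (1).

## 4 Main results

### 4.1 Distributional results

**Theorem 4.1.** *There are absolute constants $c_0,c_1,C_1$ for which*
$$k\le C\kappa^{-5}\epsilon^{-2}L\log^4(n/\delta)$$
*and the following hold under (R0)–(R3), whenever $n\ge2k$.*

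1. *The summary $W$ has $O(d\ell)$ bits and is $(\epsilon,\delta)$-differentially private. The two algorithms use $O(n\ell)$ simulator calls and $O(nd\ell)$ arithmetic operations in expectation.*
2. *The output satisfies $\mathrm{TV}(\mathrm{Law}_\theta(\underline Y),P_\theta^{n-k})\le\delta$.*
3. *Let $\underline Y^{(1)},\dots,\underline Y^{(M)}$ be independent runs of the decoder on the same $W$. Then $((X_{k+1},\dots,X_n),\underline Y^{(1)},\dots,\underline Y^{(M)})$ is within total variation distance $M\delta$ of an exchangeable tuple.*

By part 3, a level-$\alpha$ Monte Carlo test based on any statistic of the last $n-k$ records has type I error at most $\alpha+M\delta$.

The main difficulty is the convergence of $\vartheta$. The simulator may be discrete, so two runs with the same seeds need not approach each other. We show instead that each round contracts the Lipschitz constant of test functions.

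The missing records can be restored by the shuffling method of Axelrod et al. [2022], at a polynomial cost in accuracy.

**Corollary 4.2.** *Under the conditions of Theorem 4.1, a decoder with the same order of cost outputs $n$ records from $W$ with error at most $\delta+Ck\sqrt d/(\kappa n)$. For $L=O(d)$, fixed $\kappa$ and $\epsilon$, and $\delta=1/n$, this is $O(d^{3/2}\log^4n/n)$.*

### 4.2 A matching computational lower bound

The short integer solution (SIS) assumption is stated in Section 7.1.

**Theorem 4.3.** *Assume SIS. Fix a rational $a\in(0,1)$ and $\eta>0$. Along an infinite sequence of $n$, with $d=n^a$, there is a random exponential family on at most $2n^5$ points with the following properties.*

1. *With probability tending to one, the family satisfies (R0)–(R3) with $L=d$ and $\kappa\ge n^{-\eta}$. Its sufficient statistic has $O(d\log n)$ bits.*
2. *Fix any polynomial-time regeneration scheme whose summary has at most $n$ bits and which outputs $m\ge n-dn^{-\eta}$ records. With probability tending to one over the family, its error is at least*
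$$n^{-\eta}\min\{1,d^{3/2}/n\}.$$
*If $a>2/3$, its error tends to one in probability.*

The theorem covers every efficient method that sees the data only through $S$ or the maximum likelihood estimator. It also covers much longer summaries.

For these families, with summaries of at most $n$ bits, the optimal error is as follows. Arbitrarily small powers of $n$ are ignored.

| Records discarded | Unlimited computation | Polynomial time |
|---|---|---|
| Much fewer than $d$, including none | $0$ | $\min\{1,d^{3/2}/n\}$ |
| Much more than $d$ | $0$ | below any fixed power of $1/n$ |

Differential privacy with constant $\epsilon$ therefore adds nothing to the worst-case polynomial-time cost, at this resolution.

## 5 Examples

**Example 5.1 (Sub-exponential statistics).** Suppose $T$ is centered and isotropic under $\mu$, with $|T|^2=O(d)$. Suppose also that $\mathbb E_\mu e^{|e\cdot T|/A}\le2$ for all unit vectors $e$. Then the third derivatives of $\Lambda$ are bounded in terms of $A$ on a ball of radius $1/(4A)$. After rescaling $T$ by a constant, (R1)–(R3) hold with $K=1$ and $\kappa$ depending only on $A$. By hypercontractivity, this includes Ising models with parameters in a Euclidean ball of constant radius. On graphs of bounded treewidth, their simulator is efficient for every $\theta$.

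**Example 5.2 (Piecewise log-polynomial densities).** Divide $[0,1]$ into $K$ equal bins and let $\mu$ be uniform. For $x$ in bin $b$, let block $b$ of $T(x)$ be $c_p\sqrt K$ times the orthonormal Legendre polynomials of degrees $1,\dots,p$ on that bin. Set the other blocks to zero. For small $c_p$, we have $|\theta\cdot T|\le1/2$ on $\Theta_4$. Then (R1)–(R3) hold with $L=d$ and $\kappa$ depending only on $p$.

## 6 Discussion

For the families considered here, efficient regeneration costs about one record per parameter. The cost is additive, and it depends on the accuracy only through logarithms.

The results have several limits.

- Our summary reads $k$ individual records, so it is not a function of $S(\underline X)$ alone. We do not know whether $S(\underline X)$ alone attains Theorem 4.1.
- The decoder may call the simulator far from the true parameter.
- The lower bound is conditional and uses many blocks. We do not prove a matching bound for $K=1$.
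- We have not optimized the logarithms or constants, or run simulations.

## 7 Supplementary materials

### 7.1 Background on lattices and inequalities

**Assumption 7.1 (SIS).** Let $M$ and a prime $q$ be polynomially bounded in $p$. Given a uniform matrix $A\in\mathbb Z_q^{p\times M}$, every randomized polynomial-time algorithm has probability $o(1)$ of finding a nonzero $z\in\mathbb Z^M$ with $Az\equiv0\pmod q$ and $|z|\le q/p$.

This problem is due to Ajtai [1996]. With norm bound $B$ and prime $q\ge B\,\omega(\sqrt{p\log p})$, it is as hard on average as approximating the shortest independent vectors problem within $B\,\tilde O(\sqrt p)$ in the worst case [Gentry et al., 2008]. Vafa and Vaikuntanathan [2025] relate these problems to finding small signed sums of random vectors, which is the form of hardness we use.

We also use two standard inequalities.

- **Martingale Bernstein** [Pinelis, 1994]. Suppose a Euclidean martingale $(M_t)$ starts at zero, has increments of norm at most $r$, and has conditional second moments summing to at most $v$. Then $\mathbb P(\max_t|M_t|\ge x)\le2\exp\{-x^2/(2v+2rx/3)\}$.
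- **Prékopa–Leindler.** If nonnegative functions satisfy $f_3((x+y)/2)^2\ge f_1(x)f_2(y)$ for all $x,y$, then $(\int f_3)^2\ge\int f_1\int f_2$.

### 7.2 Proofs and technical lemmas

**Proof of Lemma 3.2.** The joint density of $(W,\underline X)$ is proportional to
$$\exp\Big(-\frac{|w-\theta-\gamma S|^2}{2\gamma}+\theta\cdot S\Big)=\exp\Big(-\frac{|w-\theta|^2}{2\gamma}\Big)\exp\Big(w\cdot S-\frac\gamma2|S|^2\Big).$$
This gives the conditional law. Hence $(W,\underline Y)$ and $(W,\underline X)$ have the same law. $\square$

#### Convergence of the encoder

We choose $c_1$ small, then $C_1$ large, and then $c_0$ small. Since $n\ge2k$, each of $d,L,R,h,\ell,1/\kappa,1/\gamma_0$ is at most $n$. Call an event *rare* if its probability is at most $e^{-100\ell}$.

Fix a round and write its steps as
$$w_t=\vartheta_{t-1}+\gamma T(X_t),\qquad Z_t\sim Q_{\Pi_4w_t},\qquad\vartheta_t=w_t-\gamma T(Z_t),\qquad 1\le t\le h.$$
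Let $\beta=\gamma h$ and $\zeta=\gamma\sqrt L/s$. Then
$$c_1\kappa\le\beta\le4c_1\kappa\le\tfrac16,\qquad\gamma L\le2c_0/\ell^3,\qquad\gamma L\le\zeta^2\le8c_0C_1\epsilon^2\kappa^2/\ell^2.\tag{2}$$
The density $dQ_w/dP_w$ lies in $[1/2,2]$. So, for $w\in\Theta_4$,
$$\mathrm{Cov}_{Q_w}(T)\succeq\tfrac\kappa2I,\qquad\mathbb E_{Q_w}TT^\top\preceq2I,\qquad\|\mathbb E_{Q_w}T\|_*\le2.\tag{3}$$
Set $J=\lceil10\ell\rceil$. For $0\le j\le J$, define $D(t,j)=\Theta_{2+3\gamma t+j/J}$, which is contained in $\Theta_{3.5}$.

**Lemma 7.2.** *Let $j<J$, $\vartheta\in D(t,j)$ and $|a|\le\gamma\sqrt L$. Start the chain at time $t$ from $\vartheta+a$. Outside a rare event, $w_u-a\in D(u,j+1)$ for all $t<u\le h$.*

*Proof.* Stop the chain when $w_u$ leaves $\Theta_4$. Up to that time, $w_u-a-\vartheta$ is a drift plus a martingale. By (R3) and (3), the drift has $\|\cdot\|_*$-norm at most $3\gamma(u-t)$.

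In each block, the martingale has increments at most $2\gamma\sqrt L$ and total conditional second moment at most $3\gamma^2hp\le\gamma p$. Apply the Bernstein inequality with $x=1/(2J\sqrt K)$, and use $K\le d\le L$. The $\|\cdot\|_*$-norm of the martingale exceeds $1/(2J)$ with probability at most $2K\exp\{-c/(J^2\gamma L)\}$. This event is rare for small $c_0$.

Outside it, $w_u-a\in D(u,j+1)$. Since $\|a\|_*\le\gamma L<1/2$, the chain is never stopped. $\square$

**Lemma 7.3.** *Let $f$ be 1-Lipschitz and let $\xi\sim N(0,I)$ be independent of the chain. Then $F_0(\vartheta)=\mathbb E[f(\vartheta_h+s\xi)\mid\vartheta_0=\vartheta]$ is $(1-\kappa\beta/4)$-Lipschitz on $\Theta_2$.*

*Proof.* Write $V=\nabla f(\vartheta_h+s\xi)$, so that $|V|\le1$. Define
$$F_t(\vartheta)=\mathbb E[f(\vartheta_h+s\xi)\mid\vartheta_t=\vartheta],\qquad g_t(\vartheta)=\mathbb E[V\mid\vartheta_t=\vartheta].$$
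The function $F_h$ is 1-Lipschitz, and the chain moves at most $2\beta\sqrt L$ in a round. Rare events therefore contribute at most $n^{10}e^{-100\ell}\le\zeta\gamma^2$ to the expectations below. We absorb these contributions into the stated errors.

Call a random vector $a$ *admissible* if $|a|\le\gamma\sqrt L$ and $\mathbb Eaa^\top\preceq2\gamma^2I$. Write $\|\cdot\|_2$ for the $L^2$ norm over $a$. Let
$$N_j=\sup\|F_t(\vartheta+a)-F_t(\vartheta)\|_2,$$
where the supremum is over $t\le h$, $\vartheta\in D(t,j)$ and admissible $a$. The bound on the movement gives $N_j\le3\sqrt L$.

*Step 1: a linear approximation.* We claim that, for $j<J$ and $\vartheta\in D(t,j)$,
$$\|F_t(\vartheta+a)-F_t(\vartheta)-a\cdot g_t(\vartheta)\|_2\le C\zeta\gamma+C\beta N_{j+1},\tag{4}$$
$$|g_t(\vartheta+a)-g_t(\vartheta)|\le C\zeta.\tag{5}$$

Run the chain from $\vartheta$, and let $\tau$ be the first $u>t$ with $w_u\notin D(u,j+1)$. Fix a value of $a$. If all $X_u$ and $Z_u$ are held fixed, starting from $\vartheta+a$ translates the whole path by $a$. Before time $\tau$, it also multiplies the conditional density of $Z_u$ by
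$$r_u=e^{a\cdot T(Z_u)}\big/\mathbb E_{Q_{w_u}}e^{a\cdot T}.$$
Let $\Omega_u=\prod_{t<v\le u,\ v<\tau}r_v$ and $\Omega=\Omega_h$. The law with density $\Omega$ agrees with the shifted law on $\{\tau>h\}$. By Lemma 7.2, the complement is rare under both laws.

For the Gaussian noise, a shift by $a$ has density $\omega(a)=\exp\{a\cdot\xi/s-|a|^2/(2s^2)\}$. Up to rare events, the expression inside the norm in (4) therefore equals
$$\int_0^1\mathbb E\big[(\Omega\,\omega(xa)-1)\,a\cdot V\big]\,dx+\mathbb E\big[(\Omega-1)F_h(\vartheta_h)\big].\tag{6}$$
These expectations are under the unshifted law, which does not depend on $a$.

We have $|a\cdot T|\le\gamma L$. By (3), the conditional second moment of $r_u$ is at most $1+C\gamma^2L$ for $u<\tau$. Hence $\mathbb E\Omega_u^2\le e^{C\beta\gamma L}\le2$. Since $\mathbb E\omega(xa)^2\le e^{\zeta^2}$, we get
$$\mathbb E(\Omega\,\omega(xa)-1)^2\le C\zeta^2.$$
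This proves (5), because $g_t(\vartheta+a)=\mathbb E[\Omega\,\omega(a)V]$ up to rare events. By Cauchy–Schwarz, it also bounds the square of the first term of (6) by $C\zeta^2\,\mathbb E(a\cdot V)^2$. The average of this over $a$ is at most $C\zeta^2\gamma^2$.

The second term of (6) telescopes to
$$\sum_{u>t}\mathbb E\big[\Omega_{u-1}1_{\{u<\tau\}}H_u(a)\big],\qquad H_u(a)=\frac{\mathbb E_{Q_{w_u}}[(e^{a\cdot T}-1)G_u]}{\mathbb E_{Q_{w_u}}e^{a\cdot T}}.$$
Here $G_u(z)$ is $F_u(w_u-\gamma T(z))$ minus its mean under $Q_{w_u}$. For $u<\tau$, the shift $-\gamma T(Z_u)$ is admissible, so $\mathbb E_{Q_{w_u}}G_u^2\le N_{j+1}^2$. With expectations under $Q_{w_u}$,
$$|H_u(a)|\le2\,|a\cdot\mathbb E[TG_u]|+2\,\mathbb E[(a\cdot T)^2|G_u|].$$
By (3), the first summand has $\|\cdot\|_2$-norm at most $4\gamma N_{j+1}$. For the second, Cauchy–Schwarz gives
$$\big(\mathbb E[(a\cdot T)^2|G_u|]\big)^2\le2\gamma^2L\,\mathbb E[(a\cdot T)^2G_u^2].$$
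The average of the right side over $a$ is at most $4\gamma^4L^2N_{j+1}^2$. Thus $\|H_u\|_2\le C\gamma N_{j+1}$. Remove $\Omega_{u-1}$ by Cauchy–Schwarz and sum over $u$. This proves (4).

*Step 2: closing the recursion.* For small $c_1$, inequality (4) gives $N_j\le C\gamma+N_{j+1}/2$. Since $2^{2-J}N_J\le\gamma$, we obtain $N_2\le C\gamma$.

*Step 3: the gradient.* Differentiate both the endpoint and the density of the path. For almost every $\vartheta\in\Theta_2$, up to rare events,
$$\nabla F_0(\vartheta)=\mathbb EV+\sum_{u=1}^h\mathbb E\,\mathrm{Cov}_{Z\sim Q_{w_u}}\big(T(Z),\,F_u(w_u-\gamma T(Z))\big).\tag{7}$$
By Lemma 7.2, we may restrict term $u$ to the event $w_u\in D(u,1)$. Let $\Sigma_u=\mathrm{Cov}_{Q_{w_u}}(T)$. Apply (4) at $w_u$ with $a=-\gamma T(Z)$. The covariance in (7) is then $-\gamma\Sigma_ug_u(w_u)$, with an error of norm at most $C\gamma(\zeta+\beta)$.

By (5), $g_u(w_u)$ is within $C\zeta$ of the conditional mean of $V$ given the path up to $w_u$. Therefore
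$$|\nabla F_0(\vartheta)|\le\Big|\mathbb E\Big[\Big(I-\gamma\sum_{u=1}^h\Sigma_u\Big)V\Big]\Big|+C\beta(\zeta+\beta)\le1-\frac{\kappa\beta}2+C\beta(\zeta+\beta).$$
The last step uses (3). By (2), the constants can be chosen so that $C(\zeta+\beta)\le\kappa/4$. Since $F_0$ is locally Lipschitz and $\Theta_2$ is convex, the lemma follows. $\square$

**Lemma 7.4.** *After $R$ rounds, the law of $\vartheta$ is within total variation distance $\delta/4$ of $N(\theta,2\gamma_0I)$.*

*Proof.* Let $0\le f\le1$. Let $f_i(\vartheta)$ be the expected value of $f$ at the final state, when round $i$ starts from $\vartheta$.

Gaussian smoothing makes $f$ Lipschitz with constant $1/s$. The score of each step has norm at most $2\sqrt L$. So $f_R$ has Lipschitz constant at most $1/s+2h\sqrt L\le n^3$.

The map $\Pi_2$ is 1-Lipschitz. By Lemma 7.3, for large $C_1$, the Lipschitz constant of $f_1$ is at most
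$$n^3(1-c_1\kappa^2/4)^{R-1}\le\delta/32.$$
Also $f_1=f_1\circ\Pi_2$, and $\Theta_2$ has diameter at most 4. Replacing the starting point $0$ by a draw from $N(\theta,\gamma_0I)$ thus changes the final law by at most $\delta/8$.

Now take this Gaussian start and omit all projections. By Lemma 3.2, the state always has law $N(\theta,\gamma I)$ for the current $\gamma$. Gaussian concentration shows that it ever leaves $\Theta_2$ with probability at most $3nKe^{-c/(\gamma_0L)}\le\delta/8$. If it stays in $\Theta_2$, no projection would have acted. $\square$

#### Convergence of the decoder

Mikulincer and Sohn [2025] proved fast mixing for binary variables with a penalty of rank one. We need arbitrary rank and general sample spaces.

**Lemma 7.5.** *There is an absolute $c_2>0$ with the following property. Let $m\ge2$ and $|u_i|^2\le\alpha^2:=c_2/\log m$. Let $\sigma\in\{\pm1\}^m$ have law proportional to $\exp(-|\sum_i\sigma_iu_i|^2/2)$. Then, for every $a\in\mathbb R^m$,*
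$$\mathbb E(a\cdot\sigma)^2\le\Big(1+\frac1{5\log m}\Big)|a|^2.$$

*Proof.* Let $\psi\sim N(0,I)$. For $B\subset[m]$, define
$$\Phi_B=\prod_{i\in B}\cos(u_i\cdot\psi),\qquad Z_B=\mathbb E\big[\Phi_B;\ |u_i\cdot\psi|<\pi/2\text{ for all }i\in B\big].$$
Let $G=\{\max_{i\le m}|u_i\cdot\psi|\le1\}$. We first show that
$$\mathbb E[|\Phi_B|;G^c]\le\varrho Z_B,\qquad\varrho=6me^{-1/(8\alpha^2)}.\tag{8}$$

Let $\cos_+$ be the cosine restricted to $(-\pi/2,\pi/2)$ and extended by zero. For $z\in\mathbb Z^B$ and $w\in\mathbb R^d$, set
$$g_{z,w}(x)=e^{-|x-w|^2/2}\prod_{i\in B}\cos_+(u_i\cdot x-\pi z_i).$$
The parallelogram law and the inequality $\cos(x+y)\cos(x-y)\le\cos^2x\cos^2y$ give
$$g_{z,w}(x)\,g_{z,w}(y)\le g_{z,w}\Big(\frac{x+y}2\Big)^2g_{0,0}\Big(\frac{x-y}2\Big)^2.$$
Apply Prékopa–Leindler to $g_{z,w}$ and its reflection. This gives
$$\int g_{z,w}\le(\sup g_{z,w})\int g_{0,0}.\tag{9}$$
Take $z=0$. Then (9) shows that the probability density proportional to $g_{0,0}$ has moment generating function at most $e^{|w|^2/2}$. Under that density, $u_i\cdot x$ has variance at most $\alpha^2$, and $G^c$ has probability at most $2me^{-1/(2\alpha^2)}$.

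It remains to bound $\sum_{z\ne0}\sup g_{z,0}$. For each nonzero term choose a maximizer $x_z$, and approximate it by the perceptron algorithm. Start from $y=0$. While some $i\in B$ has $|u_i\cdot(x_z-y)|>1/2$, add $\pm u_i/(2\alpha^2)$ to $y$, with the sign of that inner product.

Each update lowers $|x_z-y|^2$ by at least $1/(4\alpha^2)$. So the process ends after some number $t$ of updates, and $|x_z|^2\ge t/(4\alpha^2)$. Since $z\ne0$, we have $t\ge1$. There are at most $(2m)^t$ update sequences of length $t$.

Fix one sequence, with endpoint $y$. The cosine products of all $z$ that produce it sum to at most
$$\prod_{i\in B}\ \sum_{l\in\mathbb Z}\ \sup_{|r-u_i\cdot y|\le1/2}\cos_+(r-\pi l)\le1.$$
Indeed, an interval of length one contains at most one zero of the cosine. If it contains none, only one term is nonzero. If it contains one, the two nonzero terms are bounded by the lengths of the two pieces. Hence
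$$\sum_{z\ne0}\sup g_{z,0}\le\sum_{t\ge1}(2m)^te^{-t/(8\alpha^2)}\le4me^{-1/(8\alpha^2)}.$$
Together with (9), this proves (8).

Write $\Phi=\Phi_{[m]}$. For $i\ne j$, let $B=[m]\setminus\{i,j\}$. The Fourier representation of the Gaussian gives
$$\mathbb E\sigma_i\sigma_j=-\mathbb E[\sin(u_i\cdot\psi)\sin(u_j\cdot\psi)\Phi_B]\big/\mathbb E\Phi.$$
By (8), $\mathbb E\Phi\ge(1-\varrho)Z_{[m]}$ and $Z_{[m]}\ge(1-\varrho)\cos^2(1)Z_B$. With $t_i=\tan(u_i\cdot\psi)$, it follows that
$$\mathbb E\sigma_i\sigma_j=-\mathbb E[t_it_j\Phi;G]\big/\mathbb E\Phi+O(\varrho).$$
On $G$, we have $\Phi>0$ and $t_i^2\le2.5(u_i\cdot\psi)^2$. Also $-\sum_{i\ne j}a_ia_jt_it_j\le\sum_ia_i^2t_i^2$. Thus $\mathbb E(a\cdot\sigma)^2\le(1+3\alpha^2+Cm\varrho)|a|^2$. Take $c_2$ small. $\square$

The next proof uses duplicated variables, as in Lebowitz [1974]. It then passes from covariance to entropy in the manner of Anari et al. [2022] and Chen and Eldan [2022].

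**Lemma 7.6.** *Let $m\ge2$, let $\mu_1,\dots,\mu_m$ be probability measures, and suppose $|v(y)|^2\le c_2/(2\log m)$ for all $y$. Let*
$$\nu(d\underline y)\propto\exp\Big(-\tfrac12\Big|\sum_iv(y_i)\Big|^2\Big)\prod_i\mu_i(dy_i).$$
*Started from $\prod_i\mu_i$, the random-scan Gibbs sampler is within total variation distance $me^{-t/(4m)}$ of $\nu$ after $t$ steps.*

*Proof.* Approximate $v$ uniformly by maps with finitely many values. Both $\nu$ and the law at time $t$ then converge in total variation. For such a map, the two laws have the same conditional distribution given the values $v(y_i)$. So we may assume that the sample spaces are finite, with full support. Put $\rho=1/(5\log m)$.

Draw $\underline y$ and $\underline y'$ independently from $\nu$, and condition on the unordered pairs $\{y_i,y_i'\}$. By the parallelogram law, the orientations of the pairs have the law in Lemma 7.5, with $u_i=\pm(v(y_i)-v(y_i'))/\sqrt2$. For any functions $f_i$, this gives
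$$\mathrm{Var}_\nu\sum_if_i(y_i)=\tfrac12\mathbb E\Big(\sum_i[f_i(y_i)-f_i(y_i')]\Big)^2\le(1+\rho)\sum_i\mathrm{Var}_\nu f_i(y_i).\t\tag{10}$$
The measures $\mu_i$ are arbitrary. So (10) also holds after tilting coordinates or fixing some of them.

For marginals $(\pi_i)$, let $\Psi(\pi_1,\dots,\pi_m)$ be the least value of $\mathrm{KL}(\pi\|\nu)$ over joint laws $\pi$ with those marginals. This is the Legendre transform of the log moment generating function of the coordinate indicators, with one indicator omitted per coordinate. Its Hessian is their inverse covariance under the matching tilt of $\nu$.

By (10), this Hessian dominates $(1+\rho)^{-1}$ times the Hessian of $\sum_i\mathrm{KL}(\pi_i\|\nu_i)$. Both functions vanish to first order at $(\nu_i)$. Hence
$$\sum_i\mathrm{KL}(\pi_i\|\nu_i)\le(1+\rho)\,\mathrm{KL}(\pi\|\nu).\tag{11}$$

Let $E_j$ be the conditional KL divergence of $j$ coordinates given the others, averaged over all sets of $j$ coordinates. The chain rule and the conditional form of (11) give $E_{j-1}\ge(1-(1+\rho)/j)E_j$. Therefore
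$$E_1\ge\frac{E_m}m\prod_{j=1}^{m-1}\Big(1-\frac\rho j\Big)\ge\frac{E_m}{2m}.$$
By convexity, one Gibbs step leaves divergence at most $E_m-E_1\le(1-\frac1{2m})E_m$. The initial divergence is at most $m^2/2$. Pinsker's inequality finishes the proof. $\square$

#### Proofs of the upper bounds

**Proof of Theorem 4.1.** The bound on $k$ and the costs follow from the definitions, provided the decoder maintains a running value of $S(\underline Y)$.

The final $\vartheta$ is independent of $X_{k+1},\dots,X_n$. By Lemma 7.4, replacing it with an exact Gaussian costs $\delta/4$. By Lemma 3.2, the retained records and any number of draws from $\nu_W$ are then i.i.d. given the unrounded $W$.

Clipping is rare. Rounding changes the exponent in (1) by at most $\delta/n^2$. Together they cost at most $\delta/4$ per copy. Lemma 7.6 applies with $v=\sqrt\gamma\,T$ and $\mu_i=P_W$, and the Gibbs sampler costs at most $me^{-3\ell}\le\delta/4$ per copy. This proves parts 2 and 3.

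For privacy, it suffices to show that the log likelihood ratio of two neighboring datasets exceeds $\epsilon$ with probability at most $\delta$. Suppose first that they differ in a record used in some round. Condition on the state at the start of that round. Consider releasing its draws $Z_t$ and its final noisy state, since the rest of the encoder is post-processing.

Given the same draws, the two paths differ by at most $2\gamma\sqrt L$, and so do their projections onto $\Theta_4$. Each $Z_t$ thus contributes a log likelihood ratio bounded by $4\gamma L$. By (3), its conditional mean and variance are at most $C\gamma^2L$. The final noise contributes a Gaussian term with mean at most $2\zeta^2$ and variance at most $4\zeta^2$.

By the Bernstein inequality, the total is at most $C(\zeta\sqrt\ell+\zeta^2\ell)$ with probability at least $1-\delta$. By (2), this is at most $\epsilon$ for small $c_0$.

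If the datasets differ in a retained record, the unrounded $W$ shifts by at most $4\gamma_0\sqrt L$. The Gaussian noise of the last round gives the same bound. $\square$

**Proof of Corollary 4.2.** At a cost of $\delta$, assume $\underline Y\sim P_\theta^m$. On the first $\lfloor m/2\rfloor$ records, run
$$\theta_{t+1}=\Pi_1\Big(\theta_t+\frac{T(Y_t)-T(Z_t)}{\kappa t}\Big),\qquad Z_t\sim P_{\theta_t},\qquad\theta_1=0.$$
By (R2), $e_t=\mathbb E|\theta_t-\theta|^2$ satisfies $e_{t+1}\le(1-2/t)e_t+4d/(\kappa t)^2$. So the final iterate $\hat\theta$ has mean squared error at most $Cd/(\kappa^2n)$. Since $2\hat\theta-\theta\in\Theta_3$ and $|\hat\theta-\theta|\le2$,
$$\chi:=\chi^2(P_{\hat\theta}\|P_\theta)=e^{\Lambda(2\hat\theta-\theta)-2\Lambda(\hat\theta)+\Lambda(\theta)}-1\le C|\hat\theta-\theta|^2.$$

Keep the first half unchanged. Insert $k$ draws from $P_{\hat\theta}$ at uniformly random positions among the remaining $m'$ records. Given the first half, the $\chi^2$ divergence of the enlarged second part from $P_\theta^{m'+k}$ is $\mathbb E(1+\chi)^{|U\cap U'|}-1$. Here $U$ and $U'$ are independent uniform $k$-subsets of the $m'+k$ positions.

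Comparison with sampling with replacement bounds this by $e^{k^2\chi/m'}-1$. The KL divergence is thus at most $k^2\chi/m'$. Average over the first half and apply Pinsker's inequality. $\square$

#### Proof of the lower bound

**Proof of Theorem 4.3.** The idea is that an efficient scheme must perturb the sufficient statistic in a constant fraction of the blocks. Each perturbation destroys about as much information as discarding one record, up to a power of $p$.

*Step 1: the family.* Let $p\to\infty$, and set $K=p^u$, $N=p^v$, $n=KN$ and $d=Kp$. Choose integers $u\ge0$ and $v\ge2$ with $(u+1)/(u+v)=a$. Take $u+v$ large enough that $p^{12}\le n^\eta$. If $a>2/3$, also require $p^{12}\le d^{3/2}/n$. In this proof, *negligible* means smaller than every fixed power of $1/p$.

Let $q$ be the least prime above $4pn$. Let $A$ be a $p\times n^4$ matrix with i.i.d. entries uniform on the integers in $(-q/2,q/2)$. Write $\alpha_i=A_i/(4q\sqrt p)$ for its rescaled columns, so that $|\alpha_i|\le1/8$.

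Let $\mu$ be uniform on $\mathcal X=[K]\times[n^4]\times\{\pm1\}$. Define $T(b,i,\sigma)$ to be $\sigma\sqrt K\alpha_i$ in block $b$ and zero elsewhere. We call $i$ the *index* of the record. Each coordinate of $S$ takes polynomially many values, so $S$ has $O(d\log n)$ bits.

By Hoeffding's inequality, with probability tending to one all eigenvalues of $AA^\top/(q^2n^4)$ lie in $[1/13,1/11]$. Assume this from now on. On $\Theta_4$ we have $|\theta\cdot T|\le1/2$, so $e^{-1}\le dP_\theta/d\mu\le e$. Conditions (R1)–(R3) follow with $L=d$ and $\kappa=1/(600p)$. Condition (R0) holds by enumeration.

*Step 2: a prior.* Put $\rho=1/(p\sqrt N)$. By the eigenvalue bound and continuity, there are $\rho_j\in[\rho/2,2\rho]$ for which $\sum_i\cosh(\rho_j\alpha_{ij})$ does not depend on $j\in[p]$.

Draw $t_1,\dots,t_K$ independently and uniformly from $\{\pm e_1,\dots,\pm e_p\}$. When $t_b=\pm e_j$, set $\theta_b=\rho_jt_b/\sqrt K$. These parameters lie in $\Theta_1$ and have the same value of $\Lambda$. Each gives every block probability $1/K$.

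For a dataset $\underline y$ of any size, define $\lambda_b(\underline y)\in\mathbb R^p$ by
$$\lambda_{bj}(\underline y)=\rho_j\sum_{(b,i,\sigma)\in\underline y}\sigma\alpha_{ij}.$$
The likelihood is proportional to $\prod_be^{t_b\cdot\lambda_b}$. So the $t_b$ are independent given $\underline X$, with means $H(\lambda_b(\underline X))$, where
$$H_j(\lambda)=\sinh\lambda_j\Big/\sum_l\cosh\lambda_l.$$
The Jacobian of $H$ is a posterior covariance. It lies between $0$ and $I$, and is at least $e^{-4}I/p$ when $\|\lambda\|_\infty\le2$. Integrating along a segment gives
$$|H(\lambda')-H(\lambda)|\ge e^{-4}p^{-1}\min\{|\lambda'-\lambda|,1\}\qquad\text{when }\|\lambda\|_\infty\le1.\tag{12}$$
By Bernstein's inequality, outside a negligible event every block has at most $2N$ records and satisfies $\|\lambda_b(\underline X)\|_\infty\le1$.

*Step 3: an efficient scheme moves many blocks.* By truncating the output, we may assume $m\le n$. Fix $A$, $\theta$ and the decoder's coins. There are fewer than $2^{n+1}$ possible outputs.

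A fixed output contains the index of a given real record with probability at most $e/n^3$. The probability that some possible output contains the indices of $n/4$ real records is therefore at most
$$2^{n+1}\,2^n(e/n^3)^{n/4}=o(1).$$
The real indices are also distinct with probability $1-o(1)$. So, with probability $1-o(1)$, at least $3K/8$ blocks contain a real record whose index appears nowhere else in $\underline X$ or $\underline Y$.

For block $b$, let $z_b\in\mathbb Z^{n^4}$ be the signed index counts of $\underline Y$ minus those of $\underline X$. Then $|z_b|\le2n$, and $z_b\ne0$ in each of these blocks. We claim that, with probability $1-o(1)$,
$$|Az_b|>q/(2p)\qquad\text{for every }b\text{ with }z_b\ne0.\tag{13}$$

To see this, take a uniform SIS matrix $[B_1\mid B_2]$ with $n^4+p$ columns, where $B_2$ is square. The matrix $B_2$ is invertible modulo $q$ with probability $1-o(1)$. In that case $A=B_2^{-1}B_1$, with centered representatives, is uniform.

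Draw $\theta$ and $\underline X$ to negligible error, and run the scheme. This takes polynomial time. If (13) fails for some $b$, then $(z_b,-Az_b)$ is a nonzero SIS solution of norm at most $2n+q/(2p)\le q/p$. Assumption 7.1 therefore gives (13).

For such a block, $|\lambda_b(\underline Y)-\lambda_b(\underline X)|\ge\rho p^{-3/2}/16$. Define
$$\Delta=\big(H(\lambda_b(\underline Y))-H(\lambda_b(\underline X))\big)_{b\le K},\qquad D=\frac K{p^8N}.$$
By (12), with probability $1-o(1)$,
$$|\Delta|^2\ge cK/(p^7N)\ge4D.\tag{14}$$
By Markov's inequality, (14) holds with conditional probability $1-o(1)$ for all but an $o(1)$ fraction of matrices $A$. Fix such an $A$.

*Step 4: a real subsample moves less.* Let $\underline X^\circ=(X_1,\dots,X_m)$, which has the target law $P_\theta^m$. Define $\Delta^\circ$ as above, with $\underline X^\circ$ in place of $\underline Y$.

We have $n-m\le dn^{-\eta}\le K/p^{11}$. Outside a negligible event, no block contains more than $p$ of the omitted records. Each omitted record changes its $\lambda_b$ by at most $\rho/4$. Since $H$ is 1-Lipschitz,
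$$|\Delta^\circ|^2\le\rho^2p(n-m)/16\le D.\tag{15}$$

*Step 5: a distinguishing statistic.* Let
$$\mathcal R_\theta(\underline y)=\sum_b|t_b-H(\lambda_b(\underline y))|^2-r_\theta,$$
where $r_\theta$ is chosen so that $\mathbb E_\theta\mathcal R_\theta(\underline X)=0$. Changing one record changes this statistic by at most $4\rho$. By McDiarmid's inequality, $|\mathcal R_\theta(\underline X)|\le\sqrt K$ except with probability $2e^{-p^2/8}$.

The output $\underline Y$ is independent of $\theta$ given $\underline X$. Expanding the square gives
$$\mathcal R_\theta(\underline Y)=\mathcal R_\theta(\underline X)+|\Delta|^2+|\Delta|\,U,\tag{16}$$
where
$$U=-\frac2{|\Delta|}\sum_b\Delta_b\cdot\big(t_b-H(\lambda_b(\underline X))\big),$$
and $U=0$ if $\Delta=0$. Given $(\underline X,\underline Y)$, the variable $U$ has mean zero. Hoeffding's inequality gives $\mathbb P(|U|>x)\le2e^{-x^2/8}$. The same statements hold for $\underline X^\circ$. Put $\Gamma=p^2\sqrt K$.

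Suppose first that $D>\Gamma/4$. Then $D\to\infty$ and $\sqrt K=o(D)$. By (14)–(16), with probability tending to one,
$$\mathcal R_\theta(\underline Y)>2D>\mathcal R_\theta(\underline X^\circ).$$
So the prior average of the total variation distance tends to one. This case occurs whenever $d^{3/2}/n\ge p^{12}$, and hence whenever $a>2/3$.

Now suppose that $D\le\Gamma/4$. Let $\phi_\theta$ be $\mathcal R_\theta$ clipped to $[-7\Gamma,7\Gamma]$. Outside a negligible event, $|U|\le p$ and $|\mathcal R_\theta(\underline X)|\le\Gamma$. Two cases remain.

- If $|\Delta|^2\le4\Gamma$, no clipping occurs in (16).
- If $|\Delta|^2>4\Gamma$, then $|\Delta|^2+|\Delta|U\ge2\Gamma$, so $\phi_\theta(\underline Y)-\phi_\theta(\underline X)\ge\Gamma$.

The term $|\Delta|\,U\,1_{\{|\Delta|^2\le4\Gamma\}}$ has mean zero. Up to negligible errors, (14) and (15) therefore give
$$\mathbb E[\phi_\theta(\underline Y)-\phi_\theta(\underline X)]\ge\mathbb E\min\{|\Delta|^2,\Gamma\}\ge(4-o(1))D,$$
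$$\mathbb E[\phi_\theta(\underline X^\circ)-\phi_\theta(\underline X)]\le D.$$
The range of $\phi_\theta$ has length $14\Gamma$. For large $p$, the prior average of the total variation distance is thus at least
$$\frac{2D}{14\Gamma}=\frac{d^{3/2}}{7p^{23/2}\,n}\ge n^{-\eta}\,\frac{d^{3/2}}n.$$
In both cases, the supremum over $\Theta_1$ is at least the prior average. $\square$
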